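# Influence Blocking on Undirected Networks under the Competitive Linear Threshold Model: Inapproximability and Loss of Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear threshold model on an unweighted undirected network of maximum degree $\Delta$, a seed influences at most $\Delta+1$ nodes in expectation. We ask how much of this simplicity remains when a correction competes with a rumor under the competitive linear threshold (CLT) model. All edge weights in this paper are inverse degrees.

We prove that influence blocking maximization is NP-hard to approximate within $n^{1/4-\epsilon}$ or $\Delta^{1/3-\epsilon}$, even when both cascades use the same simple undirected $n$-node graph and the budget may be exceeded by any constant factor. The problem has been believed to admit a $1-1/e$ approximation. We show that the greedy algorithm comes within a factor $\Delta+2$ of the optimum. When the two cascades may use different undirected graphs, we show that a factor $\Delta^{1-\epsilon}$ is already NP-hard. Finally, on a single graph, one additional positive seed can save $2^{\Omega(\Delta)}$ nodes in expectation, even on a tree, and never more than $2^{O(\Delta\log\Delta)}$.

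## 1 Introduction

When a rumor spreads through a social network, one response is to recruit a few users to spread a correction. He, Song, Chen and Jiang [7] formalized the choice of these users as *influence blocking maximization* (IBM) under the CLT model. Their approach rests on two ideas. The first is that the expected number of saved nodes is submodular, so that greedy selection achieves the ratio $1-1/e$. The second is that influence is local, so that the effect of a seed can be computed from a small part of the network.

Their test networks, built from phone calls and coauthorships, are undirected, with weights normalized at each node. Unweighted undirected networks are the most favorable case of this kind, because a single cascade on them is provably local [11, 14]. They also resist the usual hardness gadgets. Every edge carries both cascades in both directions, and a node with many followers is hard to activate because each follower is also an in-neighbor.

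In this paper we show that both ideas fail on exactly these networks, and we determine what can replace them.

**(a) Inapproximability.** On a single simple undirected graph, IBM is NP-hard to approximate within $n^{1/4-\epsilon}$ or $\Delta^{1/3-\epsilon}$, even with a constant factor more seeds (Theorem 4.1).

**(b) A valid guarantee for greedy.** The greedy algorithm achieves the factor $\Delta+2$, even if each cascade has its own undirected graph (Theorem 4.3). In that setting the exponent of $\Delta$ is optimal (Theorem 4.2).

**(c) Loss of locality.** On a single graph, the first positive seed saves at most $(\Delta+1)^2$ nodes in expectation. The largest possible marginal gain of a later seed lies between $2^{\Omega(\Delta)}$ and $2^{O(\Delta\log\Delta)}$, and the lower bound holds on trees (Theorems 5.1 and 5.2).

Results (a) and (c) share one mechanism. A weak cascade that lingers in a region leaves many activated nodes behind. A later cascade that lingers there is likely to run into one of them. Hence a weak cascade can switch off a much stronger one, and these switches can be composed.

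Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the hardness results and analyzes the greedy algorithm. Section 5 studies the effect of one seed, Section 6 proves the main hardness result, and Section 7 discusses what remains open.

## 2 Related Work

Kempe, Kleinberg and Tardos [8] gave the live-edge description of the linear threshold (LT) model. Chen, Yuan and Zhang [5] introduced the local computation of influence on which the CLDAG algorithm of [7] is built. Single cascades on undirected networks are studied in [10, 11, 13, 14]. The bound $\deg(v)+1$ on the influence of a node $v$ appears in [11, 14].

Budak, Agrawal and El Abbadi [4] study blocking in a competitive independent cascade model, where submodularity can fail if the campaigns have different parameters. Borodin, Filmus and Oren [3] show that maximizing one's *own* spread under separate thresholds is not submodular and is polynomially hard to approximate, using directed graphs with freely chosen weights. Tong, Wu and Du [15] prove hardness of misinformation containment with several cascades and node-specific priorities. Our main theorem needs only two cascades, one undirected graph and identical weights.

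A different line of work blocks a rumor by deleting edges or nodes; see [9] for the LT model and [6] for recent work on independent cascades. Our analysis of the greedy algorithm compares IBM with node deletion and then follows the classical argument of [12]. The proof of Theorem 5.2 is in the spirit of disagreement percolation [2]. We know of no published counterexample to the submodularity theorem of [7].

## 3 Competitive Linear Threshold Model

An *undirected network* is a simple undirected graph $G=(V,E)$ without isolated nodes, with weights $w^+_{uv}=w^-_{uv}=1/\deg(v)$ for adjacent $u,v$. A *two-layer network* consists of two simple undirected graphs $G^+$ and $G^-$ on $V$, each of which defines the weights of its sign in this way. A node may be isolated in one layer. We write $n=|V|$, and $\Delta$ for the maximum degree.

The process starts from disjoint sets $S$ and $N_0$ of positive and negative seeds. Every node draws two independent uniform thresholds from $[0,1]$, one for each sign. An inactive node takes a sign as soon as the weight from its neighbors of that sign reaches the corresponding threshold, and it keeps that sign forever. Ties go to the negative sign.

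We use an equivalent description. Each node $v$ independently picks uniformly random neighbors $\pi^+(v)$ in $G^+$ and $\pi^-(v)$ in $G^-$, called its *pointers*. An inactive $v$ turns negative at step $t$ if $\pi^-(v)$ is negative by step $t-1$. Otherwise it turns positive if $\pi^+(v)$ is positive by then.

The equivalence is the induction of [7, 8]. Given the history, in either description the two signs fire independently at each inactive node. Each fires with probability equal to the newly activated weight of that sign, divided by one minus its previously activated weight.

For a sign $\eta$, with opposite sign $\bar\eta$, the *$\eta$-chain* of $v$ is $v,\pi^\eta(v),\pi^\eta(\pi^\eta(v)),\dots$. It is *live with length $t$* if it first meets a seed after $t$ steps and that seed has sign $\eta$. We then cut it off at that seed, so it is a simple path.

**Lemma 3.1.** *Fix the pointers.*

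1. *If $v$ takes sign $\eta$ at step $t$, then its $\eta$-chain is live with length $t$, and every node on it takes sign $\eta$.*
2. *If the $\eta$-chain of $v$ is live with length $t$, then either $v$ takes sign $\eta$ at step $t$, or some node on the chain takes sign $\bar\eta$ by step $t$.*
3. *Enlarging $S$ can only shrink the set of negative nodes.*

*Proof.* If $v$ takes sign $\eta$ at step $t\ge1$, then $\pi^\eta(v)$ took it at step $t-1$ exactly. This gives 1. For 2, start at the seed and consider the first node of the chain that does not take sign $\eta$ on time. For 3, induction on $t$ shows that the set of nodes positive by step $t$ grows with $S$, while the set of nodes negative by step $t$ shrinks. $\Box$

The submodularity proof in [7] counts $v$ as saved whenever some node on its negative chain has a positive chain that is live and shorter than its negative one. However, that positive chain may itself be cut by the rumor, and a second positive seed may prevent the cut.

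The *weight* of a prescription for distinct pointers is the probability that it holds. For a simple path, this is the probability that a simple random walk follows the path.

**Lemma 3.2.** *For either sign, the following hold.*

1. *The number $R$ of distinct nodes on the full chain of a node satisfies $\Pr[R\ge r]\le(1-1/\Delta)^{r-2}$ for $r\ge2$.*
2. *([11, 14]) The simple paths ending at a given node $x$, including the trivial path, have total weight at most $\Delta+1$.*

*Proof.* Every step after the first backtracks with probability at least $1/\Delta$, which gives 1. A simple path $x_j,\dots,x_0=x$ with $j\ge1$ has weight $\prod_{i=1}^j1/\deg(x_i)$. This is $\deg(x)$ times the probability that a walk from $x$ begins with $x_0,\dots,x_j,x_{j-1}$. These events are disjoint, which gives 2. $\Box$

## 4 Influence Blocking Maximization Problem

### 4.1 Problem definition and hardness.

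A node is *saved* by $S$ if it turns negative without positive seeds, but not with seed set $S$. Let $f(S)$ be the expected number of saved nodes; this is $\sigma_{NIR}(S)$ in [7]. IBM asks for a set attaining $\mathrm{OPT}_k=\max\{f(S):S\subseteq V\setminus N_0,\ |S|\le k\}$.

**Theorem 4.1.** *Fix $\epsilon>0$ and $\beta\ge1$. Unless P = NP, no polynomial-time algorithm finds, on every undirected network, a set $S$ with $|S|\le\beta k$ and*
$$f(S)\ge \mathrm{OPT}_k\big/\max\{n^{1/4-\epsilon},\Delta^{1/3-\epsilon}\}.$$

**Theorem 4.2.** *On two-layer networks, the same holds for $f(S)\ge\mathrm{OPT}_k/\Delta^{1-\epsilon}$.*

The proofs are in Section 6 and the Appendix. Both use the theorem that Set Cover is NP-hard to approximate within any constant factor [1]. They also exclude randomized algorithms unless NP $\subseteq$ BPP.

### 4.2 The greedy approximation algorithm.

The greedy algorithm adds, $k$ times, a node of largest marginal gain.

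**Theorem 4.3.** *On every two-layer network, and hence on every undirected network, the greedy algorithm returns $S$ with $f(S)\ge\mathrm{OPT}_k/(\Delta+2)$. With polynomially many simulations per estimate, this holds with high probability. Moreover, $f(S)\le|S|(\Delta+1)^2$ for every $S$.*

*Proof.* For $A\subseteq V\setminus N_0$, let $D(A)$ be the expected number of nodes whose negative chain is live in the absence of positive seeds and meets $A$. If such a chain contains $x\in A$, then any seed set containing $x$ saves the node. By Lemma 3.1(3), for every $S$,
$$D(A)\le f(S)+\sum_{x\in A}\bigl(f(S\cup\{x\})-f(S)\bigr).$$

Given $S^*$, let $A$ be the random set of nodes with a live positive chain. It depends only on the positive pointers, and $\mathbb E|A|\le|S^*|(\Delta+1)$. The negative chain of every saved node meets $A$, so $f(S^*)\le\mathbb E\,D(A)$. Since $D(\{x\})\le\Delta+1$, the last claim follows.

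Taking $S^*$ optimal shows that each greedy step gains at least $(\mathrm{OPT}_k-f(S))/(k(\Delta+1))$. The output therefore has value at least $(1-e^{-1/(\Delta+1)})\mathrm{OPT}_k$. This fraction exceeds $1/(\Delta+2)$ by $\Omega(\Delta^{-2})$. A nonzero optimum is at least $1/\Delta$, since we may seed a neighbor of $N_0$. So estimates with inverse polynomial additive error suffice. $\Box$

## 5 The Effect of One Seed

### 5.1 An exponential marginal gain on a tree.

**Theorem 5.1.** *For every large $\Delta$, there are a tree of maximum degree at most $\Delta$, seed sets $N_0,S$ and a node $s$ such that $f(S\cup\{s\})-f(S)\ge2^{\Omega(\Delta)}$.*

As $f(\{s\})\le(\Delta+1)^2$, submodularity fails by an exponential factor.

*Proof.* We may take $\Delta$ even. Let $m=17$, and let $J$ be the largest odd integer with $12mJ\le\Delta$. Put $\tau_b=4mb$, and let $\eta_b$ be $+$ for even $b$ and $-$ for odd $b$.

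*The tree.* The *spine* has levels $0,\dots,Jm+1$. Its root $s$ has one child. For $1\le j\le Jm$, a spine node at level $j$ has $\Delta-1$ spine children, unless $j=bm$ for some $b$. In that case it has $\Delta/2-1$ spine children and $\Delta/2$ children that are roots of *$b$-clocks*. A $b$-clock is a complete $(\Delta-1)$-ary tree whose leaves are at distance $\tau_b$ from the spine. These leaves are seeds of sign $\eta_b$, which defines $S$ and $N_0$.

*The events.* Put $i_0=0$. Choose levels $(b-1)m<i_b<bm$ for $1\le b\le J$, and a descending spine path $s=v_0,\dots,v_{i_J}$. Consider the event that, for all $0\le b<J$ and $i_b<j\le i_{b+1}$:

- $\pi^{\eta_b}(v_j)=v_{j-1}$, and the other pointer of $v_j$ goes to a child;
- if $j=i_{b+1}$, the $\eta_{b+1}$-chain of $v_j$ leaves the path at once and descends to a seed of a $(b+1)$-clock.

Let *run $b$* use the positive seeds $S\cup\{s\}$ if $b$ is even, and $S$ if $b$ is odd. We claim that on this event, $v_{i_b}$ takes sign $\eta_b$ by step $\tau_b+m$ in run $b$, and never takes it in run $b+1$.

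This holds for $b=0$, because the positive pointers of $s$ and $v_1$ point to each other. Assume it for $b$, and write $u=v_{i_{b+1}}$.

For $i_b<j\le i_{b+1}$, a live $\eta_{b+1}$-chain of $v_j$ must keep descending. It ends in a clock of index at least $b+1$, so its length is at least $\tau_{b+1}$. Hence in run $b$, sign $\eta_b$ travels down the path and reaches $u$ by step $\tau_b+3m<\tau_{b+1}$. Thus $u$ never takes sign $\eta_{b+1}$ in that run.

In run $b+1$, the node $u$ never takes sign $\eta_b$, since its $\eta_b$-chain passes through $v_{i_b}$. The other nodes on its $\eta_{b+1}$-chain can then receive sign $\eta_b$ only from clocks below $u$. Those clocks have index at least $b+2$, so this takes at least $\tau_{b+2}$ steps. The chain has length at most $\tau_{b+1}+m$, and Lemma 3.1(2) completes the induction.

Since $J$ is odd, $v_{i_J}$ is negative under $S$ but not under $S\cup\{s\}$.

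*Counting.* For a fixed endpoint, different choices of levels give disjoint events, because the signs of the upward pointers determine the levels. The $J$ descending chains use disjoint pointers. Each exists with probability at least $\frac12(1-6mJ/\Delta)\ge\frac14$. For fixed levels, the probabilities of the remaining conditions, summed over all spine paths, amount to at least
$$\Delta^{-1}2^{-J}(1-2/\Delta)^{mJ}(1-1/\Delta)^{mJ}\ge 2^{-J}/(2\Delta).$$
There are $16^J$ choices of levels. By Lemma 3.1(3), the marginal gain is at least $16^J4^{-J}2^{-J}/(2\Delta)=2^J/(2\Delta)$. $\Box$

### 5.2 An upper bound.

**Theorem 5.2.** *On every undirected network with $\Delta\ge2$, adding one positive seed $s$ changes the final state of at most $2^{O(\Delta\log\Delta)}$ nodes in expectation, when both runs use the same pointers.*

*Proof.* Call $(v,\eta)$ *changed* if the step at which $v$ takes sign $\eta$, possibly $\infty$, differs between the runs. Its *time* is the smaller of the two steps.

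Let $(v,\eta)$ be changed with time $t$, where $v\ne s$. If $(\pi^\eta(v),\eta)$ is changed, its time is less than $t$. If it is not, then $(\pi^{\bar\eta}(v),\bar\eta)$ is changed, and in one run $v$ takes sign $\bar\eta$ by step $t$. So this pair has time less than $t$.

Tracing back, we obtain changed pairs $(v_0,\eta_0),\dots,(v_m,\eta_m)$ with strictly increasing times, where $v_0=s$, $v_m=v$ and $v_{i-1}=\pi^{\eta_{i-1}}(v_i)$. The pairs are distinct, so the $m$ pointers used are distinct. The total weight of the possible prescriptions of this form is at most $\Delta2^m$. Indeed, there are $2^m$ choices of pointer signs, and $\prod_{i=1}^m1/\deg(v_i)$ is at most $\Delta$ times the probability that a walk from $s$ follows $v_0,\dots,v_m$.

Fix $H=\lceil c\Delta\ln\Delta\rceil$ for a large absolute constant $c$. Traces with $m<H$ contribute at most $\Delta2^H$ nodes. For longer traces we use the connected components of the graphs $\{(x,\pi^\eta(x))\}$, each labeled by its sign.

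To certify that $y$ lies in the $\eta$-component of $x$, we give the full chain of $x$ and the path from $y$ to that chain. For fixed $x$ and $\eta$, Lemma 3.2 bounds the total weight of these certificates by $(\Delta+1)\mathbb ER\le(\Delta+1)^2$. If we also require $R>H$, the bound becomes
$$(\Delta+1)(H+\Delta)(1-1/\Delta)^{H-1}\le\tfrac12. \tag{5.1}$$

Now let $m\ge H$ and $X=\{v_0,\dots,v_H\}$. For $i\ge H$, let $C_i$ be the $\eta_i$-component of $v_i$. It contains $v_{i+1}$ if $i<m$. Let $C$ be the last component in this list that meets $X$, and erase loops from the rest of the list. This yields distinct components $B_1,\dots,B_j$ of alternating signs that miss $X$, where $j\ge0$. It also yields nodes $x_1,\dots,x_{j+1}=v$ with $x_1\in C$ and $x_a,x_{a+1}\in B_a$. The trace enters $B_a$ at $x_a$ with time greater than $H$, so by Lemma 3.1(1) the chain of $x_a$ in $B_a$ has more than $H$ nodes.

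We certify $x_1$ without using pointers of $X$. If the chain of $x_1$ in $C$ meets $X$, we give it up to the first such node. Otherwise the cycle of $C$ misses $X$. Then some neighbor of $X$ in $C$ has a chain that misses $X$, and we certify that $x_1$ lies in its component. Over both signs, these certificates have total weight at most $2(H+1)(\Delta+1)^3$.

The first $H$ steps, the certificate for $x_1$ and the certificates in $B_1,\dots,B_j$ use disjoint pointers, so their weights multiply. By (5.1), long traces contribute at most
$$\Delta2^H\cdot2(H+1)(\Delta+1)^3\sum_{j\ge0}2^{-j}=2^{O(\Delta\log\Delta)}.\qquad\Box$$

## 6 Hardness on a Single Undirected Graph

Our graph carries a large, slow rumor, which a correction from one node $s^*$ can intercept. The correction must pass through *gates*, where small, fast rumors cut it off. These small rumors can in turn be intercepted by seeding nodes that represent a set cover.

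### 6.1 Graph construction.

Let $(U,\mathcal F)$ be a Set Cover instance with nonempty sets. Fix an integer $C\ge100$, and let $Z>|U|,|\mathcal F|$ be a large integer. Asymptotic notation refers to $Z\to\infty$, with constants depending only on $C$. Put
$$L=Z^C,\qquad \ell=6C,\qquad T=LZ^6,\qquad r=L/Z^5.$$
Let $q$ be a prime in $[LZ^{29},2LZ^{29}]$, and let $N=q^3$.

A *class of density $y$* is a copy of $\mathbb F_q^3$ in which two nodes are adjacent if their difference lies in
$$\{\pm(x,x^2,x^3+j):x\ne0,\ 0\le j<y\}.$$
This set has exactly $2(q-1)y$ elements. A *link of width $w$* between two classes consists of $w$ perfect matchings, given by distinct translations. A *line* is a sequence of classes in which consecutive classes are linked. The graph has three kinds of lines.

- **The rumor line** $M_0,\dots,M_\ell$ has density $L/Z^{29}$ and width $r$. There are $r$ negative seeds, each adjacent to all of $M_0$. Every node of $M_\ell$ has $r$ pendant leaves.
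- **The correction line** $P_0,\dots,P_\lambda$, where $\lambda=\ell(\ell|U|+1)$, has density $1$ and width $Z^{28}$. A node $s^*$ is adjacent to all of $P_0$, and a link of width $1$ joins $P_\lambda$ to $M_\ell$. The classes $P_\ell,P_{2\ell},\dots,P_{\lambda-\ell}$ are the *gates*. We assign $\ell$ gates to each element of $U$.
- **A guard line** $K^g_0,\dots,K^g_\ell$, one for each gate $g$, has density $L/Z^{59}$ and width $L/Z^{30}$. A link of width $1$ joins $K^g_\ell$ to $g$. One further negative seed $\nu$ is adjacent to all of $K^g_0$, for every $g$.

Finally, each $F\in\mathcal F$ has a *hub* $h_F$. It is adjacent to all of $K^g_\ell$ whenever $g$ is a gate of an element of $F$.

The graph is simple, with $n=\Theta(rN)=\Theta(Z^{4C+82})$ and $\Delta=O(ZN)=O(Z^{3C+88})$. Where the relevant edges exist, one step of a random walk has the following probabilities.

| Step | Probability |
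|---|---|
| along the rumor line, or from $M_0$ to a negative seed | $\Theta(1/(LZ^5))$ |
| along the correction line | $\Theta(1/(LZ))$ |
| along a guard line | $\Theta(1/L)$ |
| from $M_\ell$ to $P_\lambda$ | $\Theta(1/L^2)$ |
| from the correction line to $s^*$, $M_\ell$ or a guard line | $\Theta(1/(LZ^{29}))$ |
| from a guard line to $\nu$, its gate or a given hub | $\Theta(Z^{30}/L^2)$ |

The total probability $\rho$ of leaving a class has the same order as that of a step along its line. If $t\rho=O(1)$, the walk stays for between $t$ and $2t$ steps and then takes an exit of probability $\rho'$ with probability $\Theta(t\rho')$.

Let $\phi(S)$ be the probability that a uniformly random node of $M_\ell$ is saved. Unseeded leaves copy their parents, and there are $O(ZN)$ nodes other than leaves. So for $|S|=O(Z)$,
$$f(S)=rN\phi(S)+O(ZN),\tag{6.1}$$
and $f(S)\ge rN\phi(S)$.

### 6.2 Walks and chains.

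A *class walk* is a random walk that starts in a class and stops at the first node outside the classes. Its *itinerary* records its class at each step and its final node, with all leaves treated as one. Given the itinerary, the increments in $\mathbb F_q^3$ are independent and uniform on their sets of differences. A step within a class is *internal*. An itinerary is *regular* if it has length at most $T$ and every stay in a class includes at least five internal steps.

**Lemma 6.1.**

1. *Given the itinerary, a sum of increments takes any given value with probability at most $1/q$ if it includes an internal step, and $O(1/N)$ if it includes five.*
2. *After $j$ steps, a class walk is at a given class node with probability at most $1/q$ if $j\ge1$, and $O(1/N)$ if $j\ge8$.*

*Let $\omega$ be a class walk from $u$, conditioned on a regular itinerary, and let $z\ne u$ be a class node.*

3. *The walk $\omega$ is simple with probability $1-o(1)$.*
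4. *An independent class walk from $z$ hits a class node of $\omega$ within $T$ steps with probability $O(1/q)$.*
5. *If an independent class walk is started at each class node of $\omega$, the expected number that visit $z$ within $T$ steps is $O(1/q)$.*

*Proof.* An internal increment has at least $q$ equally likely values. Among five of them, three use the same choice of $\pm$. Condition on everything except their parameters $x_1,x_2,x_3$. The value of the sum fixes the first three power sums of these parameters, and hence their multiset, by Newton's identities. The probability is thus at most $6/(q-1)^3$. This proves 1.

Class nodes have degree at least $q$. Four of the first eight steps fail to be internal with probability $O(L^{-4})=O(1/N)$. This proves 2.

Two positions of $\omega$ in the same class are separated by an internal step. If they are at least six steps apart, they are separated by five. A repetition therefore has probability $O(T/q+T^2/N)=o(1)$, which is 3.

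For 4 and 5, sum over the position $i$ on $\omega$ and the position $j$ on the other walk. Terms with $i\ge5$ or $j\ge8$ are $O(1/N)$, and $T^2/N\le1/q$. The term $i=j=0$ vanishes. Each of the remaining $O(1)$ terms is at most $1/q$. $\Box$

**Lemma 6.2.** *Let $X$ be a set of at most $L$ nodes of one class. Let $\mathcal I$ be a family of regular itineraries from this class to $s^*$, $\nu$ or a hub, of total probability $p$. For either sign $\eta$, with probability at least*
$$\Bigl(1+O\bigl(1/(|X|p)\bigr)\Bigr)^{-1},$$
*the $\eta$-chain of some $u\in X$ begins with a simple path whose itinerary is in $\mathcal I$. This event depends only on the $\eta$-pointers in the classes that $\mathcal I$ visits.*

*Proof.* Let $W$ count such nodes $u$. By Lemma 6.1(3), $\mathbb EW=(1-o(1))|X|p$. Pairs of paths with no common class node contribute at most $(\mathbb EW)^2$ to $\mathbb EW^2$. For the other pairs with distinct starts, reveal the first path, and then the second until it hits the first. By Lemma 6.1(4), these contribute $O(|X|^2p/q)$. Thus $\mathbb EW^2\le(\mathbb EW)^2+O(|X|p)$. Now use $\Pr[W>0]\ge(\mathbb EW)^2/\mathbb EW^2$. $\Box$

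Set $t_0=L/Z$, $t_1=3\ell L$ and $t_2=2LZ^4$. Let $\mathcal G$ be the event that no simple path of pointers of one sign makes

- $\ell$ steps along guard lines within $t_0$ steps, or
- $\ell$ steps along the correction line within $t_1$ steps, or
- $\ell$ steps along the rumor line within $t_2$ steps.

Here, as in the table, a step along a line moves between consecutive classes. From a given start, each possibility has probability $O(Z^{-\ell})$. Therefore $\Pr[\neg\mathcal G]=O(nZ^{-\ell})=O(1/L)$.

### 6.3 Seed sets that contain a cover.

**Lemma 6.3.** *If $S$ consists of $s^*$ and the hubs of a cover, then $\phi(S)=\Omega(Z^{-29})$.*

*Proof.* Fix $v\in M_\ell$. With probability $\Omega(1)$, its negative chain is a simple path $\alpha$ that stays for between $LZ^5$ and $2LZ^5$ steps in each of $M_\ell,\dots,M_0$ and then reaches a negative seed. Condition on $\alpha$, and let $X$ be its first $L$ nodes. It suffices that some node of $X$ turns positive.

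*Finding a positive chain.* Consider the regular itineraries that

- stay in $M_\ell$ for between $L$ and $2L$ steps and move to $P_\lambda$;
- reach $P_0$ within $LZ^4$ further steps, without leaving the correction line;
- stay there for between $L$ and $2L$ steps and move to $s^*$.

The first and third parts have probabilities $\Theta(1/L)$ and $\Theta(Z^{-29})$. The second has probability $1-o(1)$. Indeed, crossing the line takes $O(\lambda^2LZ)=O(LZ^3)$ steps in expectation. Within $LZ^4$ steps, leaving the line or making a stay with fewer than five internal steps has probability $o(1)$.

By Lemma 6.2, with probability $\Omega(Z^{-29})$ some node of $X$ has a live positive chain $\gamma$ of this form. Its length is at most $t_2$. Condition on the positive pointers in $M_\ell$ and the correction line, and fix such a $\gamma$.

*Showing that it survives.* Suppose that $\mathcal G$ holds and some node of $\gamma$ is negative by step $t_2$. Its negative chain $\omega$ cannot cross the rumor line. So $\omega$ ends at $\nu$, and in particular it avoids $\alpha$. It must step into a guard line, and later to $\nu$. The total weight of such paths, over all starts in $\gamma$, is
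$$O\!\left(t_2\cdot\frac{t_2}{LZ^{29}}\cdot\frac{t_2Z^{30}}{L^2}\right)=O(Z^{13}).$$

Consider the first stay of $\omega$ in a class $K^g_\ell$. Requiring it to have fewer than $L/Z^{14}$ nodes multiplies this bound by $O(Z^{-14})$.

Otherwise, take $L/Z^{14}$ nodes of that stay. Some seeded hub is adjacent to $K^g_\ell$. The regular itineraries that remain in this class and then reach that hub, within $t_0$ steps in all, have probability $\Theta(Z^{29}/L)$. The positive pointers of $K^g_\ell$ are still unconditioned. By Lemma 6.2, except with probability $O(Z^{-15})$, one of the chosen nodes has a live positive chain of this form. On $\mathcal G$, no node of $K^g_\ell$ is negative by step $t_0$. That node therefore turns positive, and $\omega$ does not deliver the rumor.

Hence the conditional probability that $\mathcal G$ holds and $\gamma$ is cut is $O(1/Z)$. It follows that $\phi(S)\ge\Omega(Z^{-29})-\Pr[\neg\mathcal G]=\Omega(Z^{-29})$. $\Box$

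### 6.4 Seed sets that contain no cover.

**Lemma 6.4.** *If $|S|\le Z$ and the hubs in $S$ leave an element $e$ uncovered, then $\phi(S)=O(Z^{49}/L)$.*

*Proof.* By Lemma 3.1(3), we may add to $S$ the node $s^*$ and the parents of all seeded leaves. Then no live chain from a class node visits a leaf. Call the $O(Z)$ seeds that lie in classes *strays*.

Let $\mathcal H$ be the event that no unseeded hub has a live positive chain of length at most $t_1$. The chain of a hub first moves to a uniform node of some $K^g_\ell$. To be live, it must then hit a stray in that guard line, or step to a hub or a gate. So
$$\Pr[\neg\mathcal H]\le Z\cdot O(t_1Z/N+t_1Z^{31}/L^2)=O(Z^{32}/L).$$

Let $v$ be uniform in $M_\ell$, and let $\alpha$ be its negative chain in the absence of positive seeds. The probability that $\alpha$ enters $P_\lambda$ within $T$ steps is $O(Z^6/L)$. The probability that it remains simple and in the rumor line for $T$ steps is $e^{-\Omega(Z)}$.

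Outside these events, $v$ can be saved only if $\alpha$ reaches a negative seed through at most $T$ nodes of the rumor line. Moreover, one of these nodes must have a live positive chain $\gamma$ of length at most $T$ that turns entirely positive. We take a union bound over its position on $\alpha$ and over $\gamma$.

*Case 1: $\gamma$ visits a hub.* It steps from $M_\ell$ to $P_\lambda$, and later from a guard line to a hub. The total weight is
$$O\bigl(T\cdot (T/L^2)\cdot(TZ^{31}/L^2)\bigr)=O(Z^{49}/L).$$

*Case 2: $\gamma$ visits no hub and ends at a stray.* Since $v$ is uniform, every position of a class walk from $v$ is uniform within its class. The total weight is $O(T^2Z/N)=O(1/L)$.

*Case 3: $\gamma$ visits no hub and ends at $s^*$.* These paths have total weight $O(T^2/L^2)=O(Z^{12})$, and they enter every gate. Call a gate of $e$ *slow* if the first stay of $\gamma$ there has at least $L$ nodes. On entering a gate, a walk leaves it sooner with probability $O(1/Z)$. So paths with fewer than $\ell/2$ slow gates have total weight $O(Z^{12-\ell/2})=O(1/L)$.

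Condition on $\alpha$ and on any other such $\gamma$. For each slow gate $g$, let $X_g$ be the first $L$ nodes of $\gamma$ in $g$. A *guard path* is a simple path of negative pointers that starts in $X_g$, stays for between $L$ and $2L$ steps in each of $g,K^g_\ell,\dots,K^g_0$, and ends at $\nu$. Its length is at most $t_1$. The corresponding itineraries have probability
$$p=\Theta\!\left(\frac{L}{LZ^{29}}\cdot\frac{LZ^{30}}{L^2}\right)=\Theta(Z/L).$$
By Lemma 6.2, a slow gate has no guard path with probability $O(1/Z)$. These events use disjoint, unconditioned pointers. So a guard path exists except with probability $O(Z^{-\ell/2})$.

Suppose that a guard path exists at $g$, that $\mathcal G$ and $\mathcal H$ hold, and that $\gamma$ nevertheless turns positive. By Lemma 3.1, some node of the guard path has a live positive chain of length at most $t_1$, possibly of length zero.

By $\mathcal G$, this chain cannot reach another gate or either end of the correction line by moving along that line. The hubs adjacent to $K^g_\ell$ are unseeded, so by $\mathcal H$ it visits none of them. It therefore stays in the classes and ends at a stray. It also avoids $\gamma$, since otherwise it would follow $\gamma$ to $s^*$. Its pointers are thus unconditioned.

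By Lemma 6.1(5), a guard path together with such a chain exists with probability $O(\ell Lp\cdot Z/q)=O(1/L)$. So Case 3 contributes $O(Z^{12}/L)$ on $\mathcal G\cap\mathcal H$. Adding all the bounds proves the lemma. $\Box$

### 6.5 Proof of Theorem 4.1.

Take $Z>\beta(|\mathcal F|+1)$, still polynomial in the size of the instance. Let $\kappa$ be the size of a minimum cover, and put $k=\kappa+1$. By Lemmas 6.3 and 6.4 and (6.1), every set $S$ of at most $\beta k$ seeds that contains no cover satisfies
$$f(S)\le O(Z^{78-C})\,\mathrm{OPT}_k.$$
Recall that $n=\Theta(Z^{4C+82})$ and $\Delta=O(Z^{3C+88})$. For $C$ large in terms of $\epsilon$, both $n^{1/4-\epsilon}$ and $\Delta^{1/3-\epsilon}$ are $o(Z^{C-78})$.

An algorithm as in the theorem must therefore return a set that contains a cover of size at most $\beta(\kappa+1)\le2\beta\kappa$. Trying every value of $\kappa$ gives a constant-factor approximation for Set Cover, so P = NP. $\Box$

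## 7 Conclusion and Discussions

Symmetry and uniform weights make one linear threshold cascade local, but two competing cascades can still amplify a small signal. As a result, influence blocking on undirected networks is polynomially hard to approximate, and marginal gains can be exponential in the degree. The greedy algorithm keeps a guarantee that is linear in the degree, and this is essentially optimal on two-layer networks.

Several gaps remain. On a single graph, the optimal exponent of $\Delta$ lies between $1/3$ and $1$. Theorems 5.1 and 5.2 differ by a factor $\log\Delta$ in the exponent. Our hard instances have hubs of polynomial degree, so the case of regular graphs is open. Finally, our lower bounds concern the worst case, and they do not contradict the experiments reported in [7].

## References

[1] M. Bellare, S. Goldwasser, C. Lund and A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.

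[2] J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Annals of Probability* 22, 1994.

[3] A. Borodin, Y. Filmus and J. Oren. Threshold models for competitive influence in social networks. *WINE*, 2010.

[4] C. Budak, D. Agrawal and A. El Abbadi. Limiting the spread of misinformation in social networks. *WWW*, 2011.

[5] W. Chen, Y. Yuan and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. *ICDM*, 2010.

[6] X. Chen. Influence minimization made simple. arXiv:2612.45067.

[7] X. He, G. Song, W. Chen and Q. Jiang. Influence blocking maximization in social networks under the competitive linear threshold model. *SDM*, 2012. arXiv:1110.4723.

[8] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[9] E. Khalil, B. Dilkina and L. Song. Scalable diffusion-aware optimization of network topology. *KDD*, 2014.

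[10] S. Khanna and B. Lucier. Influence maximization in undirected networks. *SODA*, 2014.

[11] Y. Lim, A. Ozdaglar and A. Teytelboym. A simple model of cascades in networks. Working paper, 2015.

[12] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[13] G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: towards closing the $(1-1/e)$ gap. *EC*, 2019.

[14] G. Schoenebeck, B. Tao and F.-Y. Yu. Limitations of greed: influence maximization in undirected networks re-visited. *AAMAS*, 2020.

[15] G. Tong, W. Wu and D.-Z. Du. On misinformation containment in online social networks. *NeurIPS*, 2018.

## Appendix

### A Proof of Theorem 4.2

A *pipe of length $h$* has $h$ levels of $h^7$ nodes each, with complete bipartite graphs between consecutive levels. An *inlet* is adjacent to all of level $1$, and an *outlet* to all of level $h$.

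A walk from level $h$ reaches level $1$ within $h^3$ steps, without repeating a node or leaving the pipe, with probability $1-O(1/h)$. So for large $h$, a chain that enters the pipe from its outlet reaches the inlet within $h^3+2$ steps with probability at least $1/(2h^7)$.

Take $(U,\mathcal F)$ and $Z$ as in Section 6.5, and put $L=Z^C$. Exponents written $O(1)$ are independent of $C$. Positive pipes lie in $G^+$ and have inlet $s^*$. Negative pipes lie in $G^-$, and each has its own negative seed as inlet.

- There are $L$ *targets*. Each is the outlet of one positive pipe of length $Z^{11}$ and of $L$ negative pipes of length $Z^{34}$. Each also has $L$ pendant leaves in $G^-$.
- Every element has $Z^9$ *guards*. Each guard is the outlet of $LZ^{70}$ negative pipes of length $Z$. It has its own level number, greater than $Z^4$, and is adjacent in $G^-$ to that level of every positive pipe. Thus half of its edges lead into its own pipes.
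- Every set $F$ has a hub $h_F$ and its own level number in $\{2,\dots,Z\}$. The hub is adjacent in $G^+$ to that level of every pipe of every guard of an element of $F$.

There are no other edges, so $\Delta\le LZ^{O(1)}$.

**Seed sets with a cover.** Let $S$ consist of $s^*$ and the hubs of a cover. Every pipe of every guard has a level that turns entirely positive at step $1$. So no guard, and no node of a positive pipe, turns negative.

With probability at least $Z^{-O(1)}$, a given target has both a live negative chain and a live positive chain of length at most $Z^{33}+2$. The negative chain has length greater than $Z^{34}$, so the target and its leaves are saved. Hence $f(S)\ge L^2Z^{-O(1)}$.

**Seed sets without a cover.** Let $|S|\le Z$, and suppose that its hubs leave $e$ uncovered. An unseeded hub turns positive only if its pointer is a seed. The probability that this happens for some hub is at most $Z^2/L$.

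All but $Z$ guards of $e$ are unseeded and have no positive seed in their pipes. Each of them independently has a live negative chain of length at most $Z^3+2$ with probability at least $1/(4Z^7)$. So, except with probability $Z^2/L+e^{-\Omega(Z^2)}$, some guard is negative by step $Z^3+2$.

In that case, consider a target with no positive seed at it, in its pipes or among its leaves. The guard's level in its positive pipe turns entirely negative before the correction can arrive. So the target never turns positive, and nothing is saved at it, in its negative pipes or among its leaves.

At most $Z$ targets are not of this kind. Together with their pipes and leaves, all positive pipes, and all guards with their pipes, they account for $LZ^{O(1)}$ nodes. The exceptional event also contributes at most $LZ^{O(1)}$, since $n\le L^2Z^{O(1)}$. Hence $f(S)\le LZ^{O(1)}$.

The two cases differ by a factor of at least $LZ^{-O(1)}$, which exceeds $\Delta^{1-\epsilon}$ for large $C$. The proof now ends as in Section 6.5. $\Box$
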